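# Estimation of fully nonparametric transformation models with an arbitrarily weak regression signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $\Lambda(Y)=m(X)+\varepsilon$, in which the increasing transformation $\Lambda$, the regression function $m$ and the law of the independent error $\varepsilon$ are all unknown. The available kernel estimators of $\Lambda$ require a partial derivative of $m$ to stay away from zero on a given region. We remove this requirement and determine how the attainable accuracy depends on $\sigma^2=\operatorname{Var}m(X)$. Suppose that $X$ has a density bounded above and below on $[0,1]^d$, that $m$ lies in a Hölder ball of order $s>d/2$ with $s\ge1$, and that the error density lies in a class of smooth positive densities containing a neighbourhood of the normal. For all $\sigma$ below a fixed constant, the minimax rate for $\Lambda$ on bounded ranges is then

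$$\min\Big\{1,\ \frac1{\sigma\sqrt n}+\frac1{n\,\sigma^{2+d/(2s)}}\Big\}.$$

One estimator attains this rate without knowing $\sigma$, and it gives honest confidence bands whose width has the optimal order. In particular, $\Lambda$ is uniformly consistently estimable exactly when $\sigma\gg n^{-2s/(4s+d)}$. This is the rate for detecting a regression signal, and it lies far below the rate for estimating one. When $\sigma\to0$ above this threshold, a one-step estimator converges weakly to an explicit Gaussian process. A version of it is efficient when, in addition, $\sigma\gg(\log^2n/n)^{s/(2s+d)}$.

*Keywords:* Efficiency, Honest confidence band, Minimax rate, Nonparametric transformation, Weak identification.

## 1. Introduction

Since Box and Cox (1964), statisticians have looked for a scale on which a response is the sum of a covariate effect and an independent error. When neither the scale nor the error law is specified, all information about the scale comes from the way the covariates move the response. In many data sets they move it very little. This paper determines how much movement is needed.

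The literature can be ordered by what is left unspecified. Box and Cox (1964) and Bickel and Doksum (1981) take both the transformation and the regression function to be parametric. Linton et al. (2008) allow a nonparametric regression function. Horowitz (1996) and Chen (2002) instead allow a nonparametric transformation and keep the regression linear.

We consider the fully nonparametric model

$$\Lambda(Y)=m(X)+\varepsilon,\tag{1.1}$$

where $X\in[0,1]^d$, and $\varepsilon$ is independent of $X$ with distribution function $F$ and density $f$. We impose $\Lambda(0)=0$ and $\Lambda(1)=1$.

Chiappori et al. (2015) showed that $\Lambda$ can be estimated at rate $n^{-1/2}$ in this model. Colling and Van Keilegom (2019), whose paper is our starting point, first map the response to a uniform scale and prove weak convergence of the resulting estimators. Further developments are in Kloodt (2019) and Colling and Van Keilegom (2020).

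These estimators divide by an estimate of $\partial P(Y\le y\mid X=x)/\partial x_1$. Conditions (A4) and (A8) of Colling and Van Keilegom (2019) keep this derivative away from zero on a region chosen in advance. In their simulations, the points where the estimated ratio diverges have to be discarded. The theory does not say what happens as the covariate effect fades, although $\Lambda$ is unidentified in the limit of a constant $m$. To our knowledge, neither the minimax rate nor uniformly valid inference is available across this transition.

We measure the signal by $\sigma^2=\operatorname{Var}m(X)$ and put

$$r_n(\sigma)=\frac1{\sigma\sqrt n}+\frac1{n\,\sigma^{2+d/(2s)}},\qquad \sigma_n^*=n^{-2s/(4s+d)}.\tag{1.2}$$

Our conditions, listed in Section 5.1, are that $m$ has Hölder smoothness $s>d/2$ with $s\ge1$, that the design density is bounded above and below, and that $f$ is smooth and positive. No lower bound on any derivative of $m$ is imposed. If the error class contains a neighbourhood of the normal law, the minimax rate is $\min\{1,r_n(\sigma)\}$. There are three regimes.

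| Signal | Minimax rate for $\Lambda$ |
|---|---|
| $\sigma\lesssim\sigma_n^*$ | $1$ |
| $\sigma_n^*\lesssim\sigma\lesssim n^{-s/(2s+d)}$ | $n^{-1}\sigma^{-2-d/(2s)}$ |
| $n^{-s/(2s+d)}\lesssim\sigma\lesssim1$ | $n^{-1/2}\sigma^{-1}$ |

The first boundary is the minimax rate for detecting a regression signal (Ingster, 1993; Guerre and Lavergne, 2002). The second is the minimax rate for estimating it (Stone, 1982). In the middle regime, the transformation is therefore estimable although the whole signal is smaller than the error with which $m$ can be estimated.

We also obtain confidence bands that remain valid when $m$ is constant, a limit process as $\sigma\to0$, and an explicit efficiency bound. For fixed $\sigma>0$ we recover the rate $n^{-1/2}$. Here Colling and Van Keilegom (2019) need more than $d+4$ derivatives of the joint density, whereas we need no smoothness of $\Lambda$ or of the design density.

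Several of our ideas have precedents. Rates with two such terms occur in linear problems with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022) and in the estimation of singular vectors (Cai and Zhang, 2018). We learn an instrument on a separate sample, as do Angrist and Krueger (1995), and we use a minimum distance fit in the tradition of Yatracos (1985). The lower bound uses Ingster's random signs. The main new step is a stability bound for a functional equation, in the spirit of Hyers (1941), whose dependence on $\sigma$ is sharp for signals of every size and shape.

Section 2 explains the idea, and Section 3 derives the identifying equation. Section 4 defines the estimators. Section 5 gives the assumptions and results, and Section 6 contains the proofs.

## 2. Main idea of the estimation procedure

For $\eta=(\Lambda,F,m)$, write $G_\eta(y|x)=F(\Lambda(y)-m(x))$. If $m$ is small and $\psi(X)$ has mean zero and variance one, then

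$$E[\psi(X)1\{Y\le y\}]\approx-\theta f(\Lambda(y)),\qquad \theta=E[\psi(X)m(X)].$$

A covariance can therefore replace the derivative with respect to $x_1$. Its relative sampling error is $1/(\theta\sqrt n)$.

The instrument $\psi$ need not be close to a multiple of $m$. About $N=\sigma^{-d/s}$ basis functions capture a fixed share of the variance of $m$. A noisy series estimate with $N$ terms has strength $\theta\asymp\sigma^2/(\sigma+\sqrt{N/n})$, which suggests (1.2).

The difficulty is the error in the approximation. It exceeds the sampling error unless the signal is very weak, and it depends on the law of $m(X)$. That law may be almost two-valued, or it may have long tails relative to $\sigma$. We therefore fit the whole model and compare the fit with the truth through an exact linear equation.

## 3. Identification of $\Lambda(\cdot)$

Let $\tilde\eta=(\tilde\Lambda,\tilde F,\tilde m)$ be a second parameter value. Put $A=\tilde\Lambda\circ\Lambda^{-1}$ and $B=\tilde F^{-1}\circ F$. For $t=\Lambda(y)$,

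$$S(t,x):=A(t)-\tilde m(x)-B(t-m(x))=\tilde F^{-1}(G_{\tilde\eta}(y|x))-\tilde F^{-1}(G_\eta(y|x)).\tag{3.1}$$

Suppose that the two parameters give the same law, so that $S=0$. Then every difference $m(x)-m(x')$ is a period of $B'$. If $m$ is continuous and nonconstant, these differences fill an interval. Hence $B$ and $A$ are affine, and the normalization gives $\tilde\Lambda=\Lambda$. Identification under such conditions is well known; see Ridder (1990) and Chiappori et al. (2015).

We need an averaged form of (3.1). Let $P_n$ be an empirical measure, and let $w(x)$ satisfy $P_nw=0$ and $P_n[wm]=1$. We call such a $w$ a *contrast*, and we define

$$\kappa_w(u)=P_n[w1\{m>u\}],\qquad \delta(w,c)=P_n[|w|(m-c)^2].$$

The function $\kappa_w$ vanishes outside the range of $m$. By Fubini's theorem, $P_n[wg(m)]=\int g'\kappa_w$ for every $C^1$ function $g$. Thus $\int\kappa_w=1$, and

$$P_n[wS(t,\cdot)]=(B*\kappa_w)'(t)-P_n[w\tilde m].\tag{3.2}$$

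Using $\kappa_w(u)=-P_n[w1\{m\le u\}]$ for $u<c$, we also get

$$\int|u-c|\,|\kappa_w(u)|\,du\le\delta(w,c).\tag{3.3}$$

## 4. Definitions of the new estimators

We split the i.i.d. data into a main sample of size $n$ and two auxiliary samples of size $n'$. We take $n'=n$, except in Theorem 5.3(ii). From now on, $P_n$ is the empirical measure of the main sample.

Put $Z=1\{Y>0\}$ and $p(x)=E[Z\mid X=x]$. Let $V_j$ be the space of piecewise polynomials of degree less than $s$ on the dyadic cubes of side $2^{-j}$. To *standardize* a function means to centre and scale it so that $P_n\psi=0$ and $P_n\psi^2=1$. If this is impossible, the function is replaced by zero.

**An instrument for very weak signals.** Let $j_0=\lceil2\log_2n/(4s+d)\rceil$. For $0\le j\le j_0$, let $g_j$ maximize the sample covariance of $g(X)$ and $Z$ in the first auxiliary sample, over $g\in V_j$ with $\int g^2=1$. Set $g_j=0$ if all these covariances vanish. Let $\hat\gamma_j$ be the sample covariance of $g_j(X)$ and $Z$ in the second auxiliary sample. Sample covariances are the usual unbiased ones.

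With $\lambda_j=1+\min(j,j_0-j)$, define

$$\hat\jmath=\arg\max_j\,(\sqrt n\,\hat\gamma_j-\lambda_j^2),\qquad \hat T=\max\{1,\sqrt n\,\hat\gamma_{\hat\jmath}-\lambda_{\hat\jmath}^2\}.$$

Let $\psi_1$ be $g_{\hat\jmath}$, standardized.

**Weights for stronger signals.** Let $\hat p$ be the least squares regression of $Z$ on $V_j$ in the first auxiliary sample, with $2^{-j}\asymp(\log n'/n')^{1/(2s+d)}$. Let $\psi_2$ be $\hat p$, standardized.

Put $b=n^{-1/4}$, and consider the separated bins $I_k=(2kb,(2k+1)b]$ with masses $\pi_k=P_n(\hat p\in I_k)$. Among all runs of $K\ge2$ consecutive bins, choose one that maximizes $K^3\min_k\pi_k$. Renumber its bins $1,\dots,K$ and set

$$\ell=Kb,\qquad q=K\min_k\pi_k,\qquad u_k=\frac{1\{\hat p\in I_k\}}{\pi_k},\qquad v_i=\frac{\sqrt q}K\sum_{k=1}^iu_k .$$

Then $P_nv_K^2\le1$. The $v_i$ are omitted if $q=0$.

**The fit.** Let $\mathcal W$ consist of the constant $1$, the positive and negative parts of $\psi_1$ and $\psi_2$, and $v_1,\dots,v_K$. Fix $s'\in(d/2,s)$, and let $\mathcal H$ be the unit Hölder ball of order $s'$ on $[0,1]^d$. Define

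$$D_n(\eta)=\max_{w\in\mathcal W}\ \sup_{h\in\mathcal H,\ y\in\mathbb R}\big|P_n\big[w(X)h(X)\{1\{Y\le y\}-G_\eta(y|X)\}\big]\big|.$$

Let $\tilde\eta=(\tilde\Lambda,\tilde F,\tilde m)$ minimize $D_n$, to within $1/n$, over the parameters satisfying (A1)–(A3) below. The functions $G_\eta$ form a separable set in the supremum norm, so $\tilde\eta$ can be chosen measurably from a countable set. Our first estimator $\hat\Lambda$ is $\tilde\Lambda$ truncated to $[-L,L]$, where $L\ge3$ is fixed.

**The one-step estimator.** For $\psi\in\{\psi_1,\psi_2\}$, put $\tilde\theta=P_n[\psi\tilde m]$ and

$$\Lambda^\dagger(y)=\tilde\Lambda(y)+\frac1{\tilde\theta}\int_0^y\frac{P_n[\psi(X)\{1\{Y\le z\}-G_{\tilde\eta}(z|X)\}]}{\tilde f(\tilde\Lambda(z)-P_n\tilde m)}\,d\tilde\Lambda(z).$$

Our second estimator is $\hat\Lambda_\psi=\Lambda^\dagger/\Lambda^\dagger(1)$. It is set to $\tilde\Lambda$ if a denominator vanishes.

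## 5. Asymptotic results

### 5.1. Notations and assumptions

The Hölder norm $\|\cdot\|_s$ is the maximum of the suprema of the derivatives of order less than $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest of them. Fix

$$s>d/2,\qquad s\ge1,\qquad \beta=\max(3,\lceil s\rceil+1),\qquad M\ge1 .$$

**(A1)** $\Lambda$ is an increasing homeomorphism of $\mathbb R$, with $\Lambda(0)=0$ and $\Lambda(1)=1$.

**(A2)** $\|m\|_s\le M$.

**(A3)** $F$ belongs to a given tight class $\mathcal F$ of $C^\beta$ distribution functions. On each bounded interval, $f$ is bounded away from zero and the first $\beta$ derivatives of $F$ are bounded, uniformly over $\mathcal F$.

**(A4)** $X$ is independent of $\varepsilon$ and has a density between $1/M$ and $M$ on $[0,1]^d$.

The next condition is used only for the lower bound.

**(A5)** $\mathcal F$ contains $\Phi\circ(\mathrm{id}+a)^{-1}$ for every smooth $a$ supported in $[1,3]$ with sufficiently small $C^\beta$ norm. Here $\Phi$ is the standard normal distribution function.

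No centring of $\varepsilon$ is needed. A response supported on a known open interval is covered by first mapping that interval onto $\mathbb R$.

Let $\mathcal P$ be the class of models satisfying (A1)–(A4); it includes constant $m$. Let $\mathcal P(\sigma)$ be the subclass with $\operatorname{Var}m(X)\ge\sigma^2$. The loss of an estimator $\bar\Lambda$ is

$$d_L(\bar\Lambda,\Lambda)=\sup_{y:\,|\Lambda(y)|\le L}|\bar\Lambda(y)-\Lambda(y)|.$$

We put $r_n(0)=\infty$. Constants may depend on $d,s,s',M,L$ and $\mathcal F$.

### 5.2. Main theorems

The first theorem bounds the error by an observable quantity, and bounds that quantity by $r_n$.

**Theorem 5.1.** *For every $\alpha\in(0,1)$ there are $C$ and $n_0$ with the following property. For every $n\ge n_0$ and every model in $\mathcal P$, with probability at least $1-\alpha$,*

$$d_L(\hat\Lambda,\Lambda)\le\frac C{\hat T}\qquad\text{and}\qquad\frac1{\hat T}\le C\min\{1,r_n(\sigma)\},$$

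*where $\sigma^2=\operatorname{Var}m(X)$.*

The second theorem shows that this cannot be improved, even at a single point. Let $\mathcal P_0(\sigma)$ consist of the models in $\mathcal P$ with uniform $X$, with $\operatorname{Var}m(X)=\sigma^2$ and with $2\le\Lambda(2)\le3$.

**Theorem 5.2.** *Assume (A5). There are $c,\sigma_0>0$ such that the following holds for all $n$, all $\sigma\in(0,\sigma_0]$ and all procedures based on $3n$ observations.*

*(i) Any estimator of $\Lambda(2)$ has error at least $c\min\{1,r_n(\sigma)\}$, with probability at least $1/3$, under some model in $\mathcal P_0(\sigma)$.*

*(ii) Any confidence interval for $\Lambda(2)$ with coverage at least $3/4$ on $\mathcal P_0(\sigma)$ has length at least $c\min\{1,r_n(\sigma)\}$, with probability at least $1/3$, under some model in $\mathcal P_0(\sigma)$.*

**Corollary 5.1.** *Assume (A5), and let $0<\sigma_n\le\sigma_0$.*

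*(i) The minimax rate in probability over $\mathcal P(\sigma_n)$, for the loss $d_L$, is $\min\{1,r_n(\sigma_n)\}$. It is attained by $\hat\Lambda$.*

*(ii) A uniformly consistent estimator over $\mathcal P(\sigma_n)$ exists if and only if $\sigma_n/\sigma_n^*\to\infty$.*

*(iii) For $n\ge n_0$, the band $\hat\Lambda\pm C/\hat T$ covers $\Lambda$ on $\{|\Lambda|\le L\}$ with probability at least $1-\alpha$ throughout $\mathcal P$. For $\alpha\le1/4$, its width over $\mathcal P(\sigma_n)$ has the smallest possible order.*

To describe the limit law, let $\mathbb B$ be a standard Brownian bridge and define

$$\mathcal N(t)=\int_0^t\frac{\mathbb B(F(u))}{f(u)}\,du-t\int_0^1\frac{\mathbb B(F(u))}{f(u)}\,du .$$

**Theorem 5.3.** *Consider a sequence of models in $\mathcal P$ with fixed $\Lambda$ and $F$, with $Em(X)=0$ and with $\sigma\to0$. Weak convergence is in $\ell^\infty[-L,L]$.*

*(i) Let $n'=n$ and $\psi=\psi_1$. If $\sigma/\sigma_n^*\to\infty$, then $1/(\tilde\theta\sqrt n)=O_P(r_n(\sigma))$ and*

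$$\tilde\theta\sqrt n\,(\hat\Lambda_\psi-\Lambda)\circ\Lambda^{-1}\rightsquigarrow\mathcal N .$$

*(ii) Let $n'=\lceil n/\log n\rceil$ and $\psi=\psi_2$. If $\sigma\gg(\log^2n/n)^{s/(2s+d)}$, the same convergence holds, and $\tilde\theta/\sigma\to1$ in probability. Moreover, for $|\Lambda(y)|\le L$ the estimator $\hat\Lambda_\psi(y)$ is efficient. That is, it is regular along the submodels (6.10), and no estimator regular along these submodels has a smaller limiting variance at rate $\sigma\sqrt n$.*

***Remark* 5.1.** The rate $r_n$ is a worst case over the shape of $m$, and $\hat\Lambda$ adapts to easier shapes. Suppose that $m=a_nm_0$ with a fixed nonconstant $m_0$ and a fixed design, where $a_n\to0$ and $a_n\sqrt n\to\infty$. Then the error of $\hat\Lambda$ and the width of the band are $O_P(1/(a_n\sqrt n))$.

***Remark* 5.2.** Suppose in Theorem 5.3 that, in addition, $Em^4(X)=o(1/n)$. Let $\hat G$ be the empirical distribution function of $Y$ in the main sample, and put

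$$\check S(y)=\int_0^y\frac{d\hat G(z)}{P_n[\psi(X)1\{Y>z\}]}.$$

Then the closed-form estimator $\check S(y)/\check S(1)$ has the same limit as $\hat\Lambda_\psi$. It uses no smoothing in $y$.

***Remark* 5.3.** The results have the following limits. The case $s\le d/2$ is not treated. The fit $\tilde\eta$ uses $s$, $M$ and $\mathcal F$, and we do not claim that it is easy to compute. The constant in the band is conservative. We prove no limit law for fixed $\sigma$, and no optimal constant in the middle regime.

## 6. Appendix: Proofs of the main results

### 6.1. Conventions and preliminary bounds

The upper bounds use finitely many events. By enlarging constants and $n_0$, each of them has probability arbitrarily close to one, uniformly over $\mathcal P$. We work on their intersection. The constants in $\lesssim$ and $O(\cdot)$ may depend on this probability, but not on $n$ or $\sigma$.

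Bounds for functions of $t$ hold uniformly on every fixed bounded interval. We write "const" for a possibly random quantity that does not depend on $t$, and osc for the oscillation on a sufficiently large fixed interval. If $\kappa$ is supported in $[-M,M]$ with $\int\kappa=1$, and if $|c|\le M$, then

$$g*\kappa-g(\cdot-c)=\text{const}+O\Big(\operatorname{osc}(g')\int|u-c||\kappa(u)|\,du\Big).\tag{6.1}$$

To see this, subtract a linear function from $g$ and apply the mean value theorem.

We have $p=H(m)$, where $H(u)=1-F(-u)$ satisfies $H'\asymp1$ on $[-M,M]$. Hence $\|p\|_s\lesssim1$ and $\sigma_p^2:=\operatorname{Var}p(X)\asymp\sigma^2$.

Put $\bar m=Em(X)$ and $\Delta=\|m-\bar m\|_\infty$. Taylor approximation on cubes of side $h$, together with the equivalence of norms on polynomials, gives $\Delta\lesssim h^{-d/2}\sigma+h^s$. Thus $\sigma\le\Delta\lesssim\sigma^{2s/(2s+d)}$. Since $s>d/2$, we obtain for $\sigma>0$ that

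$$\omega:=\Delta/\sqrt\sigma\ \text{ is bounded, and }\ \omega\to0\text{ as }\sigma\to0 .$$

Markov's inequality gives $P_n(m-\bar m)^2\lesssim\sigma^2$. By the Cauchy–Schwarz inequality, every standardized $\psi$ therefore satisfies

$$|P_n[\psi m]|\lesssim\sigma,\qquad P_n[|\psi|(m-\bar m)^2]\lesssim\omega\sigma^{3/2},\qquad P_n[\psi p]=H'(\bar m)P_n[\psi m]+O(\sigma^{3/2}).\tag{6.2}$$

If $\sigma\sqrt n\to\infty$, Chebyshev's inequality shows that the empirical variances of $m$ and $p$ are $\sigma^2(1+o_P(1))$ and $\sigma_p^2(1+o_P(1))$.

The pilot satisfies the usual bound

$$\|\hat p-p\|_\infty\lesssim(\log n'/n')^{s/(2s+d)}=o(b).\tag{6.3}$$

Indeed, by Bernstein's inequality and (A4), the empirical Gram matrices on all cubes are comparable to the Lebesgue ones. The fit on a cube is then a linear combination of its responses, with weights $O(2^{jd}/n')$, that reproduces polynomials. Its bias is $O(2^{-js})$. Hoeffding's inequality for the coefficients and a union bound give a stochastic error $O(\sqrt{2^{jd}\log n'/n'})$. In particular, we may assume that $\|\hat p-p\|_\infty\le b/4$.

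Call the signal *small* if $\sigma\le C_1b$ and *large* otherwise. Here $C_1\ge1$ is a sufficiently large constant. From (1.2) and $s>d/2$,

$$\begin{aligned}&n\sigma^3r_n(\sigma)=\sigma^2\sqrt n+\sigma^{1-d/(2s)}\lesssim1&&\text{for small signals with }\sigma>0,\\&r_n(\sigma)\asymp1/(\sigma\sqrt n)&&\text{for large signals.}\end{aligned}\tag{6.4}$$

### 6.2. The instrument and the fit

**Lemma 6.1.** *Let $n'=n$. Then $1/\hat T\lesssim\min\{1,r_n(\sigma)\}$ and $\hat T\lesssim1+\sigma\sqrt n$. Whenever $\hat T$ exceeds a sufficiently large constant, $\sqrt nP_n[\psi_1p]\gtrsim\hat T$.*

*Proof.* The sample covariance of $g(X)$ with a variable taking values in $[0,1]$ has variance $O(\int g^2/n)$. Let $\gamma_j=\operatorname{Cov}(g_j(X),Z)$, with $g_j$ held fixed. The sum $\sum_j\lambda_j^{-2}$ is bounded, so Chebyshev's inequality gives $\sqrt n|\hat\gamma_j-\gamma_j|\le C\lambda_j$ for all $j$ simultaneously. Consequently,

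$$\sqrt n\,\hat\gamma_{\hat\jmath}-\lambda_{\hat\jmath}^2\le\sqrt n\,\gamma_{\hat\jmath}+C^2/4,\qquad \hat T\ge\sqrt n\,\gamma_j-C\lambda_j-\lambda_j^2\quad\text{for all }j.\tag{6.5}$$

Since $\gamma_{\hat\jmath}\lesssim\sigma$, the second claim follows. In the main sample, $g_{\hat\jmath}$ has empirical variance $O(1)$, and its empirical covariance with $p$ is $\gamma_{\hat\jmath}+O(n^{-1/2})$. This gives the third claim.

The second term of $r_n(\sigma)$ equals $(\sigma_n^*/\sigma)^{2+d/(2s)}$. As $\hat T\ge1$, it suffices to prove the first claim when $\sigma/\sigma_n^*$ exceeds a large constant. In that case $r_n(\sigma)\le2\sigma_n^*/\sigma$, because $\sigma_n^*\ge n^{-1/2}$.

The space $V_j$ approximates $p-Ep$ uniformly to within $C2^{-js}$. Take the smallest $j\ge0$ for which this bound is at most $\sigma_p/2$. Then

$$j\le j_0,\qquad N:=\dim V_j\lesssim\sigma^{-d/s},\qquad \lambda_j\lesssim\log(\sigma/\sigma_n^*).$$

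Let $z\in\mathbb R^N$ contain the covariances of $Z$ with a Lebesgue orthonormal basis of $V_j$. Let $\hat z$ be its estimate from the first auxiliary sample. The approximant of $p-Ep$ has $L^2$ norm $O(\sigma)$ and covariance at least $\sigma_p^2/2$ with $Z$, so $|z|\gtrsim\sigma$. Moreover,

$$\gamma_j=\frac{\langle\hat z,z\rangle}{|\hat z|},\qquad \langle\hat z,z\rangle\ge|z|^2-\frac{C|z|}{\sqrt n},\qquad |\hat z|\le|z|+C\sqrt{N/n}.$$

Since $|z|\sqrt n$ is large,

$$0<\frac1{\sqrt n\,\gamma_j}\lesssim\frac1{|z|\sqrt n}+\frac{\sqrt N}{n|z|^2}\lesssim r_n(\sigma).\tag{6.6}$$

Thus $\sqrt n\gamma_j\gtrsim\sigma/\sigma_n^*$, which dominates $C\lambda_j+\lambda_j^2$. The first claim now follows from (6.5). □

For $w$ in the linear span of $\mathcal W$, let $|w|_*$ be the least value of $\sum|c_i|$ over all representations $w=\sum c_iw_i$ with $w_i\in\mathcal W$. Define $A$, $B$ and $S$ as in Section 3 from the fitted and true parameters, and put

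$$R(t,x)=\tilde F(A(t)-\tilde m(x))-F(t-m(x)).$$

By (A3), $B$ and its first $\beta$ derivatives are bounded on bounded intervals.

**Lemma 6.2.** *We have $\|R(t,\cdot)\|_s\lesssim1$. For all $w$ in the span of $\mathcal W$ and all $h$ with $\|h\|_{s'}<\infty$,*

$$|P_n[whR(t,\cdot)]|\lesssim\frac{|w|_*\|h\|_{s'}}{\sqrt n},\qquad |P_n[wS(t,\cdot)]|\lesssim\frac{|w|_*}{\sqrt n}.\tag{6.7}$$

*Proof.* Condition on the auxiliary samples and on the main design. Each member of $\mathcal W$ has the form $\bar w1\{\hat p\le v\}$, where $\bar w$ is one of six functions with $P_n\bar w^2\le1$.

Under any probability measure, the functions $h(x)1\{\hat p(x)\le v\}1\{y\le y_0\}$, with $h\in\mathcal H$, have $L^2$ entropy $O(\epsilon^{-d/s'})$ at radius $\epsilon$. This follows from the entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1), since the two families of indicators are nested. The square root of this entropy is integrable at zero. Symmetrization and Dudley's inequality, applied with the measure proportional to $\bar w^2P_n$, give $ED_n(\eta)\lesssim n^{-1/2}$ at the true $\eta$. Since $D_n(\tilde\eta)\le D_n(\eta)+1/n$, the first bound in (6.7) follows.

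Take $w=h=1$ in that bound. It shows that $P_n\tilde F(A(t)-\tilde m)$ stays away from $0$ and $1$. By tightness of $\mathcal F$, $A(t)$ is bounded, and hence $\|R(t,\cdot)\|_s\lesssim1$. Taking $h=R(t,\cdot)$ gives $P_n[wR^2]\lesssim n^{-1/2}$ for $w\in\mathcal W$.

A Taylor expansion in (3.1) gives

$$S(t,x)=h_t(x)R(t,x)+O(R^2(t,x)),\qquad h_t(x)=1/\tilde f(B(t-m(x))).\tag{6.8}$$

Here $\|h_t\|_s\lesssim1$. The members of $\mathcal W$ are nonnegative, so the second bound in (6.7) holds for them. It extends to their span by linearity. □

### 6.3. Stability of the identifying equation

**Lemma 6.3.** *Let $w$ be a contrast in the span of $\mathcal W$, and let $|c|\le M$. Then*

$$\operatorname{osc}\big((B*\kappa_w)'\big)\lesssim\frac{|w|_*}{\sqrt n},\qquad \operatorname{osc}(B')\lesssim\frac{|w|_*}{\sqrt n}+\delta(w,c)^2 .$$

*Proof.* The first bound follows from (3.2) and (6.7). For the second, put $a=|w|_*/\sqrt n$ and $\delta=\delta(w,c)$. We may assume that $a\le1$.

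Let $Q(t)=(B'*\kappa_w)(t+c)-B'(t)$, so that $B'+Q=\text{const}+O(a)$. By (3.3),

$$|Q|\le\delta\sup|B''|,\qquad |Q'|\le\delta\sup|B'''|\lesssim\delta .$$

Hence $B'(t+\sqrt a)-B'(t)=O(a+\delta\sqrt a)$. As $B'''$ is bounded, this gives $|B''|\lesssim\sqrt a+\delta$. Therefore $|Q|\lesssim\delta(\sqrt a+\delta)\lesssim a+\delta^2$. □

The next lemma shows that a large signal always spreads enough mass over some interval, whatever the shape of $m$.

**Lemma 6.4.** *For large signals, the selected run satisfies $q\ell^2\gtrsim\sigma^3$ and $\ell\lesssim\Delta$.*

*Proof.* The function $p$ is Lipschitz because $s\ge1$. Apply the $L^1$ Poincaré inequality on the cube to $\min\{\max(p,u),v\}$, where $u<v$. With (A4), this gives

$$P(u<p(X)<v)\gtrsim(v-u)\min\{P(p(X)\le u),\,P(p(X)\ge v)\}.\tag{6.9}$$

Let $\mu$ be a median of $p(X)$. By symmetry of the argument, assume that $E(p(X)-\mu)_+^2\ge\sigma_p^2/2$. Put $\Pi(u)=P(p(X)\ge\mu+u)$. Then $\int_{\sigma_p/2}^\infty u\Pi(u)\,du\ge\sigma_p^2/8$, whereas $\int_{\sigma_p/2}^\infty u^{-2}du=2/\sigma_p$. So some $\ell_0\ge\sigma_p/2$ satisfies

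$$\ell_0^3\,\Pi(\ell_0)\gtrsim\sigma^3 .$$

Necessarily $\ell_0\lesssim\Delta\lesssim\sqrt\sigma$, and hence $\Pi(\ell_0)\gtrsim\sigma^{3/2}$.

For $C_1$ large, the number of bins inside $[\mu,\mu+\ell_0]$ is at least two and of order $\ell_0/b$. By (6.9), $p(X)$ falls in the middle half of each of them with probability at least a constant times $b\Pi(\ell_0)\gtrsim n^{-5/8}$. Chernoff's inequality and $\|\hat p-p\|_\infty\le b/4$ give $\pi_k\gtrsim b\Pi(\ell_0)$ for all these bins.

This run has $q\ell^2\gtrsim\ell_0^3\Pi(\ell_0)\gtrsim\sigma^3$. The selected run maximizes $q\ell^2=b^2K^3\min_k\pi_k$, which proves the first claim. Its two end bins contain design points whose values of $p$ differ by at least $Kb/4$. This proves the second claim. □

The following proposition is the central step.

**Proposition 6.1.** *Let $\psi\in\{\psi_1,\psi_2\}$ satisfy $\theta:=P_n[\psi m]>0$ and $\rho:=1/(\theta\sqrt n)\lesssim\min\{1,r_n(\sigma)\}$. Put $\kappa=\kappa_{\psi/\theta}$ and $\delta=\delta(\psi/\theta,\bar m)$. Then $\delta\lesssim\omega$,*

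$$A=B*\kappa+\mathrm{const}+O(\omega\rho),\qquad\text{and}\qquad A(t)-t=O(\rho).$$

*Proof.* By Lemma 6.3 and (6.2),

$$\operatorname{osc}\big((B*\kappa)'\big)\lesssim\rho,\qquad \rho\gtrsim\frac1{\sigma\sqrt n},\qquad \delta\lesssim\omega\sigma^{3/2}\sqrt n\,\rho .$$

Once the expansion of $A$ is proved, $A$ is affine up to $O(\rho)$. The last assertion then follows from $A(0)=0$ and $A(1)=1$.

*Small signals.* By (6.4), $n\sigma^3\rho\lesssim1$. Thus $\delta\lesssim\omega\sqrt\rho$, and Lemma 6.3 gives $\operatorname{osc}(B')\lesssim\rho$. Using (6.7) with $w=1$,

$$A(t)=P_nB(t-m)+\text{const}+O(n^{-1/2})=B(t-\bar m)+\text{const}+O(\Delta\rho+n^{-1/2}).$$

By (6.1) and (3.3), $B*\kappa=B(\cdot-\bar m)+\text{const}+O(\delta\rho)$. Since $n^{-1/2}\lesssim\sigma\rho$ and $\sigma\le\Delta\lesssim\omega$, all remainders are $O(\omega\rho)$.

*Large signals.* Now $\rho\asymp1/(\sigma\sqrt n)$, so $\delta\lesssim\omega$. We first compare $A$ with a convolution of $B$ built from the selected run, and then compare that convolution with $B*\kappa$.

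For $1\le J\le K/2$, define the contrast

$$w_J=\frac1{JD_J}\Big(\sum_{k=J+1}^{2J}u_k-\sum_{k=1}^Ju_k\Big),$$

where $D_J$ is chosen so that $P_n[w_Jm]=1$. Values of $p$ at design points in bins $k$ and $k+J$ differ by an amount between $(2J-3/2)b$ and $(2J+3/2)b$. Hence $D_J\asymp Jb$. The function $\kappa_{w_J}$ is a probability density that rises to $1/D_J$ and then falls. For $c$ in its support,

$$|w_J|_*\lesssim\frac K{J^2b\sqrt q},\qquad \delta(w_J,c)\lesssim Jb .$$

Apply the second bound of Lemma 6.3 with $J=\lceil\sqrt K/2\rceil$. Using $b^2=n^{-1/2}$ and $q\le1$, we get

$$b\operatorname{osc}(B')\lesssim\frac1{\sqrt{nq}}+b^2\ell\lesssim\frac1{\sqrt{nq}} .$$

Next take $J=\lfloor K/2\rfloor$ and write $\nu=\kappa_{w_J}$. The first bound of Lemma 6.3 and Lemma 6.4 give

$$\operatorname{osc}\big((B*\nu)'\big)\lesssim\frac1{\ell\sqrt{nq}}\lesssim\frac1{\sigma^{3/2}\sqrt n}.$$

We now approximate $\nu$ by a weighted empirical law of $m$. Enlarge each $I_k$ by $b/2$ on both sides, which gives adjacent intervals $I_k'$ of length $2b$. Let $U$ have density $\nu$, and put $\varphi_k=P(H(U)\in I_k')$. Then $\sum_{k=1}^K\varphi_k=1$ and $\varphi_{K+1}=0$. The density of $H(U)$ has total variation $O(1/\ell)$, so

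$$\sum_{k=1}^K|\varphi_k-\varphi_{k+1}|\lesssim b/\ell=1/K .$$

By summation by parts, the weight $w_0=\sum_k\varphi_ku_k$ satisfies $|w_0|_*\lesssim1/\sqrt q$. Also $P_nw_0=1$. Matching bin by bin couples $\nu$ with the law of $m$ under $w_0P_n$, at distance $O(b)$. Apply (6.7) to $w_0$, and then use this coupling after subtracting a linear function from $B$:

$$\begin{aligned}A(t)&=P_n[w_0B(t-m)]+\text{const}+O(1/\sqrt{nq})\\&=(B*\nu)(t)+\text{const}+O\big(1/\sqrt{nq}+b\operatorname{osc}(B')\big).\end{aligned}$$

By Lemma 6.4, the remainder is at most a constant times $\Delta/(\sigma^{3/2}\sqrt n)\lesssim\omega\rho$.

Finally, apply (6.1) to $B*\nu*\kappa$ in both orders:

$$\begin{aligned}B*\nu*\kappa&=(B*\nu)(\cdot-\bar m)+\text{const}+O\big(\delta\sigma^{-3/2}n^{-1/2}\big),\\ B*\nu*\kappa&=(B*\kappa)(\cdot-\bar m)+\text{const}+O(\Delta\rho).\end{aligned}$$

Both remainders are $O(\omega\rho)$. Thus $B*\nu=B*\kappa+\text{const}+O(\omega\rho)$, which completes the proof. □

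### 6.4. Proofs of the theorems

**Proof of Theorem 5.1.** The bound on $1/\hat T$ is part of Lemma 6.1. Since $d_L(\hat\Lambda,\Lambda)\le2L$, we may assume that $\hat T$ exceeds a large constant. By Lemma 6.1, this forces $\sigma>0$.

Suppose that the signal is small. Lemma 6.1 and (6.4) give $\sqrt n\sigma^{3/2}\lesssim\hat T^{1/2}$. The last claim of Lemma 6.1 and (6.2) then give $\sqrt nP_n[\psi_1m]\gtrsim\hat T$. Proposition 6.1 applies to $\psi_1$, with $\rho\lesssim1/\hat T$.

Suppose that the signal is large. Since $H'\asymp1$, the empirical covariance of $p$ and $m$ is of order $\sigma^2$. By (6.3), $P_n[\psi_2m]\asymp\sigma$. Proposition 6.1 applies to $\psi_2$, with $\rho\asymp1/(\sigma\sqrt n)\lesssim1/\hat T$.

In both cases, $d_L(\hat\Lambda,\Lambda)\le\sup_{|t|\le L}|A(t)-t|\lesssim1/\hat T$. □

**Proof of Theorem 5.2.** Fix a smooth function $a$ supported in $(1,3)$, with $a(2)=1$. For small $\tau\ge0$, put $\Lambda_\tau=\mathrm{id}+\tau a$ and $F_\tau=\Phi\circ\Lambda_\tau^{-1}$. Given $m(X)=\mu$, the distribution function of $Y$ is $\Phi(\Lambda_\tau^{-1}(\Lambda_\tau(y)-\mu))$. Write its density, relative to the standard normal law, as $1+U_{\tau,\mu}(y)$.

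We have $U_{\tau,0}=0$. For $|\mu|\le M$, the derivatives of $U_{\tau,\mu}(y)$ in $(\tau,\mu)$ up to order three are bounded by $Ce^{C|y|}$. Put $W_\mu=U_{\tau,\mu}-U_{0,\mu}$. Then

$$|U_{\tau,\mu}|\lesssim|\mu|e^{C|y|},\qquad |W_\mu|\lesssim\tau|\mu|e^{C|y|},\qquad |W_\mu+W_{-\mu}|\lesssim\tau\mu^2e^{C|y|}.$$

Let $X$ be uniform. Take a smooth $\phi$ supported in $(0,1)^d$, with $\int\phi=0$ and $\int\phi^2=1$. For $J=\lfloor c_0\sigma^{-1/s}\rfloor$ and signs $\xi_k$, define

$$m_\xi(x)=\sigma\sum_{k\in\{0,\dots,J-1\}^d}\xi_k\,\phi(Jx-k).$$

Choose $c_0$ small, and then $\sigma_0$ small. All the resulting models belong to $\mathcal P_0(\sigma)$. The number of cells is $N=J^d\asymp\sigma^{-d/s}$, and

$$r_n(\sigma)\asymp\frac1{\sigma\sqrt n}+\frac{\sqrt N}{n\sigma^2}.$$

*Fixed signs.* Since $1/(1+U_{0,\mu})\lesssim e^{C|y|}$, the chi-square divergence for one observation, between the parameters $\tau$ and $0$, is $O(\tau^2\sigma^2)$. The Kullback–Leibler divergence for the sample is therefore $O(n\tau^2\sigma^2)$. It is small for $\tau=c\min\{1,1/(\sigma\sqrt n)\}$ with $c$ small.

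This $\tau$ has the order of $\min\{1,r_n(\sigma)\}$ if $N\le n\sigma^2$. The same holds if $N\ge n$, because then $\sigma\lesssim n^{-s/d}\le n^{-1/2}$.

*Random signs.* It remains to treat $n\sigma^2<N<n$. Give the signs independent uniform priors. Conditionally on the design, the cells are independent. Consider a cell with $k$ observations and regression values $\xi\mu_1,\dots,\xi\mu_k$, where $|\mu_i|\lesssim\sigma$. Its mixture density, relative to the standard normal product law, is

$$\mathcal L_\tau=E_\xi\prod_{i=1}^k\{1+U_{\tau,\xi\mu_i}(y_i)\}.$$

In particular, $\mathcal L_0=e^{-\sum\mu_i^2/2}\cosh(\sum\mu_iy_i)\ge e^{-Ck\sigma^2}$.

Expand the product over subsets of $\{1,\dots,k\}$. Each $U_{\tau,\mu}$ has mean zero under the normal law, so the terms for different subsets are orthogonal. In $\mathcal L_\tau-\mathcal L_0$, a singleton term has $L^2$ norm $O(\tau\sigma^2)$. A term with $i\ge2$ factors has norm at most $i\tau(C\sigma)^i$, by telescoping. Therefore

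$$\int\frac{(\mathcal L_\tau-\mathcal L_0)^2}{\mathcal L_0}\,d\Phi^{\otimes k}\lesssim e^{Ck\sigma^2}\tau^2\Big\{k\sigma^4+\sum_{i\ge2}\binom kii^2(C\sigma)^{2i}\Big\}\lesssim\tau^2\sigma^4k^2e^{C'k\sigma^2}.$$

The count $k$ is binomial with parameters $3n$ and $1/N$. Since $n\sigma^2<N<n$, we have $E[k^2e^{C'k\sigma^2}]\lesssim(n/N)^2$. Summing over the cells, the Kullback–Leibler divergence between the two mixtures is $O(\tau^2n^2\sigma^4/N)$. It is small for $\tau=c\min\{1,\sqrt N/(n\sigma^2)\}$.

In every case, Pinsker's inequality gives two laws, possibly mixtures, at total variation distance at most $1/6$. Their values of $\Lambda(2)$ differ by $\tau\asymp\min\{1,r_n(\sigma)\}$. Any estimator errs by at least $\tau/2$, with probability at least $5/12$, under one of them. This proves (i).

An interval with coverage $3/4$ contains both values, under the first law, with probability at least $3/4+(3/4-1/6)-1=1/3$. This proves (ii). □

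**Proof of Corollary 5.1.** The function $r_n$ is decreasing, and $r_n(\sigma_n)\to0$ if and only if $\sigma_n/\sigma_n^*\to\infty$. All assertions now follow from Theorems 5.1 and 5.2. □

**Proof of Theorem 5.3.** Put $\theta=P_n[\psi m]$ and $\rho=1/(\theta\sqrt n)$.

*Step 1: the instrument.* We show that $\theta>0$ with probability tending to one, that $\rho=O_P(r_n(\sigma))=o_P(1)$, and that $\max_i|\psi(X_i)|=o_P(\sqrt n)$.

In case (i), $\hat T\to\infty$ in probability. Lemma 6.1 and (6.4) give $\sqrt n\sigma^{3/2}=o_P(\hat T)$, for both small and large signals. By (6.2), $\theta\sqrt n\gtrsim\hat T$. Further, $\int g_{\hat\jmath}=0$, because constants belong to each $V_j$ and have zero sample covariance with $Z$. Thus $\operatorname{Var}g_{\hat\jmath}(X)\asymp1$. Since $\|g_{\hat\jmath}\|_\infty\lesssim2^{j_0d/2}\lesssim n^{1/3}$, its empirical variance is also of order one, and $\|\psi_1\|_\infty\lesssim n^{1/3}$.

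In case (ii), (6.3) shows that $\hat p=H(0)+H'(0)m+o_P(\sigma)$ in $L^2(P_n)$. Hence $\theta/\sigma\to1$ in probability, and $\|\psi_2\|_\infty\lesssim1/\sigma=o(\sqrt n)$.

Now define

$$\zeta_n(t)=\sqrt nP_n[\psi\{1\{\Lambda(Y)\le t\}-F(t-m)\}].$$

We use the following fact (Koul, 2002, Theorem 2.2.1). A weighted empirical process of independent variables is asymptotically equicontinuous if the squared weights sum to one, the largest weight tends to zero, and the distribution functions are uniformly Lipschitz. Apply it on bounded intervals, conditionally on the design and the auxiliary samples. Together with Lindeberg's theorem and $\|m\|_\infty\to0$, it gives $\zeta_n\rightsquigarrow\mathbb B\circ F$.

*Step 2: the expansion.* Let $g(t)=P_n[\psi S(t,\cdot)]/\theta$. By (3.2) and (6.7),

$$g=(B*\kappa)'-\tilde\theta/\theta=O_P(\rho).$$

Proposition 6.1, $\omega\to0$ and $A(0)=0$ give

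$$A(t)=\frac{\tilde\theta}\theta\,t+\int_0^tg(u)\,du+o_P(\rho).$$

Setting $t=1$ shows that $\tilde\theta/\theta=1+O_P(\rho)$.

By (6.7) with $w=1$, we have $B(t)=A(t)-P_n\tilde m+o_P(1)=t+\text{const}+o_P(1)$. Since $B'''$ is bounded, $B'\to1$ and $B''\to0$ in probability. By (3.3), $g'=B''+O(\delta)=o_P(1)$. Integration by parts then gives $\int_0^tg\,d(A-\mathrm{id})=o_P(\rho)$. So we may replace $du$ by $dA(u)$ in the last display.

Put $\bar h_t=1/\tilde f(A(t)-P_n\tilde m)$. The preceding facts show that $\|h_t-\bar h_t\|_\infty=o_P(1)$. They also show that $\bar h_t=1/f(t)+o_P(1)$, because $\tilde f(B)B'=f$. Moreover, $\|R(t,\cdot)\|_\infty=o_P(1)$, since $P_nR^2\to0$, the functions $R(t,\cdot)$ are uniformly Lipschitz, and the design becomes dense.

Both $h_t-\bar h_t$ and $R(t,\cdot)$ are bounded in $\|\cdot\|_s$. By interpolation, they tend to zero in $\|\cdot\|_{s'}$. Equations (6.7) and (6.8) therefore yield

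$$\theta g(t)=\bar h_tP_n[\psi R(t,\cdot)]+o_P(n^{-1/2}).$$

At $z=\Lambda^{-1}(t)$, the numerator of the integrand defining $\Lambda^\dagger$ equals $n^{-1/2}\zeta_n(t)-P_n[\psi R(t,\cdot)]$. When the correction is added to $A$, the terms in $R$ cancel up to $o_P(\rho)$, and

$$\Lambda^\dagger(\Lambda^{-1}(t))=\frac{\tilde\theta}\theta\,t+\rho\int_0^t\zeta_n(u)\bar h_u\,dA(u)+o_P(\rho).$$

The increasing function $A$ converges uniformly to the identity, and $\zeta_n$ is asymptotically equicontinuous. The integral thus equals $\int_0^t\zeta_n(u)/f(u)\,du+o_P(1)$. Dividing by $\Lambda^\dagger(1)$ proves the weak convergence in both cases.

*Step 3: efficiency.* Let $a(0)=0$ and $a'\in C_c^\infty(\mathbb R)$, and put $A_\tau=\mathrm{id}+\tau a$. Consider the submodels

$$\Lambda_\tau=\frac{A_\tau\circ\Lambda}{A_\tau(1)},\qquad m_\tau=\frac m{A_\tau(1)},\qquad \varepsilon_\tau=\frac{A_\tau(\varepsilon)}{A_\tau(1)},\qquad \tau=\frac z{\sigma\sqrt n},\quad z\in\mathbb R.\tag{6.10}$$

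For $t=\Lambda(y)$, we have $\Lambda_\tau(y)=t+\tau\{a(t)-ta(1)\}+O(\tau^2)$.

Given $m(X)=\mu$, the variable $\Lambda(Y)$ has distribution function $F(A_\tau^{-1}(A_\tau(t)-\mu))$. Its likelihood ratio against $\tau=0$ is $C^2$ in $(\tau,\mu)$. This ratio equals one if $\tau=0$, if $\mu=0$, or if $t$ lies outside a fixed compact set. Its mixed derivative at the origin is $\chi=(a'f)'/f$. The ratio is therefore $1+\tau\mu\{\chi(t)+o(1)\}$, uniformly in $t$.

The total sample size is $n(1+o(1))$. A Taylor expansion of the log likelihood and Lindeberg's theorem give local asymptotic normality in $z$, with information $I(a)=\int\chi^2f$. By the convolution theorem (van der Vaart, 1998, Chapter 8), the limiting variance of a regular estimator is at least

$$\sup_a\frac{\{a(t)-ta(1)\}^2}{I(a)} .$$

Put $\varphi=(a'f)\circ F^{-1}$. These functions are dense in the Cameron–Martin space of $\mathbb B$, and $I(a)=\int_0^1\varphi'^2$. Also, $a(t)-ta(1)$ is obtained by substituting $\varphi$ for $\mathbb B$ in $\mathcal N(t)$. Hence the supremum equals $\operatorname{Var}\mathcal N(t)$.

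Finally, $\zeta_n(t)$ and the central sequence are jointly asymptotically normal. Their covariance tends to $\int_{-\infty}^t\chi f=a'(t)f(t)$, because $\theta/\sigma\to1$. By Le Cam's third lemma, the limit of the estimator under (6.10) is shifted by $z\{a(t)-ta(1)\}$. This equals the shift of the parameter, so the estimator is regular. □

**Proof of Remarks 5.1 and 5.2.** For Remark 5.1, note that $p-Ep=H'(0)a_n(m_0-Em_0)+O(a_n^2)$. In the proof of Lemma 6.1, a fixed level $j$ then has $|z|\gtrsim a_n$, with $N$ and $\lambda_j$ bounded. Equations (6.5) and (6.6) give $1/\hat T=O_P(1/(a_n\sqrt n))$, and Theorem 5.1 applies.

For Remark 5.2, the extra condition gives $P_n[|\psi|m^2]=o_P(n^{-1/2})$. With $t=\Lambda(y)$,

$$P_n[\psi1\{Y>y\}]=\theta\{f(t)-\rho\zeta_n(t)+o_P(\rho)\},\qquad \hat G(y)=F(t)+O_P(n^{-1/2}).$$

Since $n^{-1/2}=o_P(\rho)$, integration by parts and the equicontinuity of $\zeta_n$ give

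$$\theta\check S(y)=t+\rho\int_0^t\frac{\zeta_n(u)}{f(u)}\,du+o_P(\rho).$$

Dividing by the value at $y=1$ completes the proof. □
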